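# CoVaR-based portfolio selection without normality: a sharp bound on solvability

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study mean–CoVaR portfolio selection with short-selling and at least three assets, the stress event being that one asset is exactly at its value-at-risk level. Returns are affine images of an arbitrary standardized random vector with a density. For non-degenerate mean and covariance, we prove a sharp arcsine lower bound for the share of significance levels in $(0,1/2)^2$ at which the risk is unbounded below, averaged over the square roots of the covariance matrix. All elliptical laws in this class attain the bound, and with four or more assets no others do. Moreover, if Zalewska's solvability condition for normal returns remains sufficient, for almost all levels and square roots, in two markets with different solvability thresholds, then the returns are normal.

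## 1. Introduction

When does a portfolio of least risk exist? In the model of Markowitz (1952) it always does. With quantile-based risk measures, portfolio problems may have no solution, as Alexander and Baptista (2002) observed for value-at-risk. Herdegen and Khan (2022) studied the phenomenon for coherent risk measures.

Let $R=(R_1,\dots,R_n)^{\mathrm T}$ be the vector of returns, with mean $\mu$ and positive definite covariance matrix $\Sigma$. Put $\operatorname{VaR}_\alpha(X)=-\inf\{t:\mathbb P(X\le t)>\alpha\}$. The conditional value-at-risk of Adrian and Brunnermeier (2016), in the notation of Mainik and Schaanning (2014), assigns to a portfolio $x$ the number
$$\operatorname{CoVaR}^=_{\alpha,\beta}(x)=\operatorname{VaR}_\beta\big(x^{\mathrm T}R\mid R_1=-\operatorname{VaR}_\alpha(R_1)\big),\qquad \alpha,\beta\in(0,1/2).$$
For a target return $E$ this leads to the problem
$$\begin{cases}\operatorname{CoVaR}^=_{\alpha,\beta}(x)\to\min\\ x^{\mathrm T}\mu=E\\ x_1+\dots+x_n=1.\end{cases}\tag{1}$$
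We call the problem **ill-posed** if its infimum is $-\infty$ for every $E$.

Zalewska (2017, 2018) solved (1) for normal returns and found that solvability depends on the sign of a discriminant $\Delta$. The first of these papers closes by asking what happens under other distributions. Later, Jaworski and Zalewska (2024) treated the stress event $R_1\le-\operatorname{VaR}_\alpha(R_1)$, again under normality. Capponi and Rubtsov (2022) conditioned on the loss of the market, and Kim (2023) worked in a parametric non-normal model. We know of no earlier bound on the solvability of (1) for general distributions.

Our aim is to determine how much can be gained by replacing the normal family with another affine family of distributions. We first restate the condition $\Delta>0$ in terms of an angle. We then show that no such family has a smaller average share of ill-posed levels than the normal one, and that the sufficiency of $\Delta>0$ characterizes normality.

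## 2. Risk measured by $\mathrm{CoVaR}^=$ under normality

Let $\sigma_1^2$ be the variance of $R_1$, let $e_1=(1,0,\dots,0)^{\mathrm T}$, and put $q=\Sigma e_1/\sigma_1$. A **market** is a pair $(\mu,\Sigma)$ for which $\mathbb 1_n,\mu,q$ are linearly independent. This is Zalewska's non-degeneracy assumption, and it implies $n\ge3$.

Put $\widehat\mu=(\mu_i-\mu_1)_{i\ge2}$ and $\widehat q=(q_i-q_1)_{i\ge2}$, and let $\widehat Q$ be the lower right $(n-1)\times(n-1)$ block of $\Sigma-qq^{\mathrm T}$. Let $G$ be the Gram matrix of $\widehat\mu,\widehat q$ in the inner product given by $\widehat Q^{-1}$, with first entry $\alpha_C$. Write $a=-\Phi^{-1}(\alpha)$ and $b=-\Phi^{-1}(\beta)$, where $\Phi$ is the standard normal distribution function. Theorem 1 of Zalewska (2017) states that for normal returns problem (1) has a unique solution whenever
$$\Delta=b^2\alpha_C-a^2\det G>0.$$

Consider the space of positions with zero cost and zero mean, and its largest correlation with the stressed asset:
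$$K=\{z:z^{\mathrm T}\mathbb 1_n=z^{\mathrm T}\mu=0\},\qquad \rho=\max_{z\in K\setminus\{0\}}\operatorname{corr}(z^{\mathrm T}R,R_1).$$
Since $e_1\notin K$ and $q\notin K^\perp$, we have $0<\rho<1$. Define
$$\theta=\arccos\rho,\qquad c=\cot\theta .$$
For $z\in K$ and $\widehat z=(z_2,\dots,z_n)^{\mathrm T}$ we have $z^{\mathrm T}q=\widehat z^{\mathrm T}\widehat q$ and $z^{\mathrm T}\Sigma z=(z^{\mathrm T}q)^2+\widehat z^{\mathrm T}\widehat Q\widehat z$. Hence
$$c^2=\max_{\widehat z\ne0,\ \widehat z^{\mathrm T}\widehat\mu=0}\frac{(\widehat z^{\mathrm T}\widehat q)^2}{\widehat z^{\mathrm T}\widehat Q\widehat z}=\frac{\det G}{\alpha_C},$$
so $\Delta>0$ is equivalent to $b>ca$, that is, to $\beta<\Phi(-ca)$.

If $(\alpha,\beta)$ is uniform on $(0,1/2)^2$, the polar angle of $(a,b)$ is uniform on $(0,\pi/2)$. Therefore
$$\int_0^{1/2}\Phi(-ca)\,d\alpha=\frac{\theta}{2\pi},\tag{2}$$
and the share of levels with $\Delta<0$ is $1-2\theta/\pi=(2/\pi)\arcsin\rho$.

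## 3. Risk measured by $\mathrm{CoVaR}^=$ without normality

A **shock** is a random vector $W$ in $\mathbb R^n$ with a density, zero mean and identity covariance matrix. Its affine images with mean $\mu$ and covariance $\Sigma$ are
$$R=\mu+\Sigma^{1/2}OW,\qquad O\text{ orthogonal}.\tag{3}$$
The matrices $\Sigma^{1/2}O$ are all the square roots of $\Sigma$, meaning all solutions of $AA^{\mathrm T}=\Sigma$. We write $dO$ for the Haar probability measure on the orthogonal group. The shock is **spherical** if the law of $OW$ does not depend on $O$, which is the case of elliptical returns.

Conditional laws given $R_1=y$ are obtained by normalizing the density on the corresponding hyperplane. For each $O$ this defines (1) for almost every $\alpha$, and changing the version of the density affects only a null set of $\alpha$. Such sets are disregarded.

Let $\mathcal S(O)$ be the share of the square $(0,1/2)^2$, measured by area, occupied by the levels $(\alpha,\beta)$ at which (1) is ill-posed for the returns (3).

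**Theorem 1.** *For every market and every shock $W$,*
$$\int\mathcal S(O)\,dO\ \ge\ \frac2\pi\arcsin\rho.\tag{4}$$
*Moreover:*

1. *If $W$ is spherical, then $\mathcal S(O)=(2/\pi)\arcsin\rho$ for every $O$.*
2. *If $n\ge4$ and $W$ is not spherical, then (4) is strict.*

Thus an elliptical law that gains solvability at some levels loses it on a set of exactly the same area.

The case $\alpha=\beta$ has a simple interpretation. Let $\sigma_M$ be the least standard deviation of a portfolio with mean $\mu_1$. These portfolios form the set $e_1+K$, so $\sigma_M=\sigma_1\sin\theta$. For equal levels, the condition $\Delta>0$ therefore reads
$$\sigma_1<\sqrt2\,\sigma_M.$$
No shock allows a larger constant. If $\sigma_1>\sqrt2\,\sigma_M$, then for every shock the problem with $\beta=\alpha$ is ill-posed on a set of pairs $(\alpha,O)$ of positive measure (see Section 4.6).

We say that a shock is **compatible** with a market if, for almost every $O$ and almost every $(\alpha,\beta)\in(0,1/2)^2$ with $\Delta>0$, problem (1) is not ill-posed. This asks only for a finite infimum at one target return. The normal shock is compatible with every market, and the second theorem is a converse.

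**Theorem 2.** *Let $W$ be a shock.*

1. *If $W$ is compatible with one market, then $W$ is spherical, and in that market (1) is ill-posed for almost every $(\alpha,\beta)$ with $\Delta<0$.*
2. *If $W$ is compatible with two markets having different values of $\rho$, then $W$ is standard normal.*

Both theorems are proved in the Appendix. Of the three examples below, the first applies them and the other two show that the restrictions in Theorem 1 are needed.

### 3.1. Example 1

Take the markets of Examples 1 and 3 in Zalewska (2017):
$$\mu=\begin{pmatrix}1\\4\\3\end{pmatrix},\ \Sigma=\begin{pmatrix}1&-4/3&2/3\\-4/3&4&-1\\2/3&-1&1\end{pmatrix}\qquad\text{and}\qquad\mu=\begin{pmatrix}1\\2\\3\end{pmatrix},\ \Sigma=\begin{pmatrix}1&1&2\\1&9&0\\2&0&16\end{pmatrix}.$$
In the first, $K$ is spanned by $(1,2,-3)^{\mathrm T}$ and $\rho=11/\sqrt{258}$. Whatever the shock, on average over $O$ more than $48\%$ of the levels are ill-posed.

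In the second, $K$ is spanned by $(1,-2,1)^{\mathrm T}$ and $\rho=1/\sqrt{53}$. So for every non-normal shock in $\mathbb R^3$, at least one of these two markets has a set of triples $(\alpha,\beta,O)$ of positive measure on which $\Delta>0$ and yet (1) is ill-posed.

### 3.2. Example 2

The average in (4) cannot be replaced by the value at a prescribed square root. Fix a market. Since $e_1\notin K$, there is a positive definite $\Sigma_0$ with $z^{\mathrm T}\Sigma_0e_1=0$ for all $z\in K$. For small $\varepsilon>0$, the mixture
$$R\sim(1-\varepsilon)\,\mathcal N(\mu,\varepsilon\Sigma_0)+\varepsilon\,\mathcal N\big(\mu,\varepsilon^{-1}\Sigma-(1-\varepsilon)\Sigma_0\big)$$
has covariance $\Sigma$. In the first regime, $z^{\mathrm T}R$ is symmetric and independent of $R_1$ for every non-zero $z\in K$. Hence
$$\mathbb P(z^{\mathrm T}R<0\mid R_1=y)\ge\tfrac12\,\mathbb P(\text{first regime}\mid R_1=y).$$
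Integrating over $y<\mu_1$ against the law of $R_1$, and using formula (5) below, gives $\mathcal S(\mathrm{Id})\le\varepsilon$ for the shock $W=\Sigma^{-1/2}(R-\mu)$.

### 3.3. Example 3

Part 2 of Theorem 1 fails for three assets. Let $\varphi_3$ be the standard normal density on $\mathbb R^3$, and let $\xi\ne0$ be a smooth function with compact support in $(0,\infty)$. Put
$$p=\varphi_3\,(1+\varepsilon h),\qquad h(w)=\xi(|w|)\,(w_1^4-6w_1^2w_2^2+w_2^4).$$
The quartic is harmonic, so on each sphere about the origin it is orthogonal to all polynomials of degree at most two. Thus for small $\varepsilon>0$, $p$ is the density of a non-spherical shock. In Section 4.6 we check that, for any given market, this shock gives equality in (4) once $\varepsilon$ is small enough.

## 4. Appendix: proofs & auxiliary results

### 4.1. A solvability criterion

Let $\mathbb P_\alpha$ be the conditional law given the stress event. A non-zero $z\in K$ is not a multiple of $e_1$, so $z^{\mathrm T}R$ has no atoms under $\mathbb P_\alpha$. Define
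$$\beta_*(\alpha,O)=\inf_{z\in K\setminus\{0\}}\mathbb P_\alpha(z^{\mathrm T}R<0).$$
The probability is continuous in $z$, so the infimum may be taken over a countable set and $\beta_*$ is measurable. Since $K=-K$, we have $\beta_*\le1/2$.

**Lemma 1.** *If $\beta>\beta_*(\alpha,O)$, then (1) is ill-posed. If $\beta<\beta_*(\alpha,O)$, then its minimum is attained for every $E$.*

*Proof.* Let $\beta>\beta_*$ and let $x$ be feasible. Choose $z\in K$, $\varepsilon>0$ and $M$ with
$$\mathbb P_\alpha(z^{\mathrm T}R\le\varepsilon)+\mathbb P_\alpha(x^{\mathrm T}R\le-M)<\beta.$$
For every $t>0$ the portfolio $x+tz$ is feasible, and its risk is at most $M-t\varepsilon$.

Let $\beta<\beta_*$. The inequality $\operatorname{CoVaR}^=_{\alpha,\beta}(x)>-t$ is equivalent to $\mathbb P_\alpha(x^{\mathrm T}R<t)>\beta$. So the risk is positive on $K\setminus\{0\}$ and, by Fatou's lemma, lower semicontinuous. It is also positively homogeneous. If $x_j$ are feasible and $|x_j|\to\infty$, all limit points of $x_j/|x_j|$ lie in $K\setminus\{0\}$, so the risk of $x_j$ tends to $+\infty$. Hence the minimum is attained. ∎

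Consequently
$$\mathcal S(O)=1-4m(O),\qquad\text{where } m(O)=\int_0^{1/2}\beta_*(\alpha,O)\,d\alpha.\tag{5}$$

### 4.2. A lemma about spherical distributions

Fix $c>0$ and a shock $W$ in $\mathbb R^n$, $n\ge3$. Let $\chi\ge0$ range over continuous functions on $\mathbb R$ with compact support in $(0,\infty)$. For a unit vector $u$ and a non-zero vector $v\perp u$, put
$$J_\chi(u,v)=\mathbb E\big[\chi(u^{\mathrm T}W)\,\mathbf 1\{v^{\mathrm T}W>c\,u^{\mathrm T}W\}\big].$$
This is continuous in $(u,v)$ because $W$ has a density.

**Lemma 2.** *Let $\gamma(\varepsilon)$ be either the constant $1$ or the function $\sqrt{1-\varepsilon^2}$. Suppose that*
$$J_\chi\big(u,\gamma(\varepsilon)v+\varepsilon e\big)\ge J_\chi(u,v)$$
*for all $\chi$, all orthonormal triples $(u,v,e)$ and all $|\varepsilon|<1/2$. Then $W$ is spherical.*

*Proof.* Fix a triple. Let $(r,\phi)$ be the polar coordinates of $(u^{\mathrm T}W,v^{\mathrm T}W)$, and put $N=e^{\mathrm T}W$. Apply the hypothesis to the pair $(u,v)$ rotated in its plane through an angle $\omega$, and integrate against a continuous $2\pi$-periodic weight $\kappa(\omega)\ge0$. With $\psi=\phi-\omega$ we obtain $\mathbb Eg(\varepsilon)\ge\mathbb Eg(0)$, where
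$$g(\varepsilon)=\int_{-\pi/2}^{\pi/2}\kappa(\phi-\psi)\,\chi(r\cos\psi)\,\mathbf 1\Big\{\gamma(\varepsilon)\sin\psi-c\cos\psi>-\frac{\varepsilon N}{r}\Big\}\,d\psi.$$

Write $\sin\psi-c\cos\psi=\lambda\sin(\psi-\psi_0)$, with $\lambda=\sqrt{1+c^2}$ and $\psi_0=\arctan c$. The indicator can differ from its value at $\varepsilon=0$ only where
$$\lambda|\sin(\psi-\psi_0)|\le\varepsilon^2+|\varepsilon N|/r.$$
Also, $g$ vanishes unless $r$ exceeds a positive constant depending on $\chi$. Hence $|g(\varepsilon)-g(0)|\le C|\varepsilon|(1+|N|)$ with a non-random $C$.

The only zero of $\sin(\psi-\psi_0)$ in $[-\pi/2,\pi/2]$ is $\psi_0$, and it is simple. The implicit function theorem gives
$$g'(0)=\kappa(\phi-\psi_0)\,\chi(r/\lambda)\,\frac{N}{\lambda r}.$$
By dominated convergence and minimality at zero, $\mathbb Eg'(0)=0$. The products $\kappa(\phi-\psi_0)\chi(r/\lambda)/r$ span a dense subspace of $C_0(\mathbb R^2\setminus\{0\})$, and $r>0$ almost surely. Therefore $\mathbb E[N\mid u^{\mathrm T}W,v^{\mathrm T}W]=0$.

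The remaining step is the characterization of Eaton (1986). We have $\mathbb E[e^{\mathrm T}W\exp(it\,u^{\mathrm T}W)]=0$ for all real $t$ and all orthonormal $u,e$. So the characteristic function of $W$ has zero derivative along spheres about the origin, and is radial. ∎

### 4.3. A lemma about the normal distribution

Put $\Psi_c(p)=\int_0^p\Phi\big(c\,\Phi^{-1}(\alpha)\big)\,d\alpha$. A standard normal pair $(Y,V)$ satisfies
$$\mathbb P(Y>t,\ V>cY)=\Psi_c\big(\mathbb P(Y>t)\big)\qquad\text{for all }t>0.\tag{6}$$

**Lemma 3.** *Let $(Y,V)$ have a rotation-invariant density. If (6) holds for two values $0<c_1<c_2$ of $c$, then $Y$ is normal.*

*Proof.* We turn (6) into an equation for the tail of $Y$, determine that tail asymptotically, and then carry the conclusion back to all $t$.

**Step 1: an equation for the tail.** Put
$$T(s)=\mathbb P(Y>\sqrt{2s}),\qquad T_0(s)=\Phi(-\sqrt{2s}).$$
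With $\nu=1+c^2$ and $k=1+c^{-2}$, define
$$B_cT(s)=\int_0^\infty T\big(s(1+x^2)\big)\,w_c(x)\,dx,\qquad w_c(x)=\frac1{(1+kx^2)\sqrt{1+x^2}}.$$
Every rotation-invariant pair satisfies the following analogue of the formula of Craig (1991):
$$\mathbb P(Y>t,\ V>cY)=\frac1{\pi c}\,B_cT(\nu t^2/2),\qquad t>0.\tag{7}$$

By conditioning on the radius and rescaling, it suffices to check (7) for the uniform law on the unit circle. There $\mathbb P(Y>y)=\pi^{-1}\arccos y$ for $0\le y\le1$, and the left side of (7) is $(\arccos t-\arctan c)/(2\pi)$ for $t\le\nu^{-1/2}$. Both sides vanish for $t\ge\nu^{-1/2}$. For smaller $t$, put $X^2=(\nu t^2)^{-1}-1$. The derivative of the right side is
$$-\frac1{\pi^2ct}\int_0^X\frac{dx}{(1+kx^2)\sqrt{X^2-x^2}}=-\frac1{2\pi ct\sqrt{1+kX^2}}=-\frac1{2\pi\sqrt{1-t^2}},$$
which is the derivative of the left side. This proves (7).

Write $\nu_i,w_i,B_i$ for the objects belonging to $c_i$. If $T(\nu_1s)=0$, then (6) and (7) give $T(s)=0$. Iterating would contradict $T(0+)=1/2$, so $T$ is positive. We may therefore write $T=T_0\circ D$, where $D\ge0$ is non-decreasing and tends to infinity. Comparing (6) and (7) with their normal counterparts gives
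$$B_iT(s)=(B_iT_0)\big(D_i(s)\big),\qquad D_i(s)=\nu_iD(s/\nu_i),\qquad i=1,2.\tag{8}$$

Below, asymptotic notation refers to $s\to\infty$, and $\asymp$ means equality up to factors bounded away from $0$ and $\infty$. The normal tail estimate and the substitution $x=y/\sqrt s$ give
$$T_0(s)\sim\frac{e^{-s}}{2\sqrt{\pi s}},\qquad B_iT_0(s)\sim\frac{e^{-s}}{4s}.\tag{9}$$

**Step 2: a self-similar approximation.** The function $s+\log s$ has derivative at least $1$, so (8) and (9) imply
$$|D_1(s)-D_2(s)|\le\Big|\log\frac{B_1T(s)}{B_2T(s)}\Big|+o(1).\tag{10}$$
The right side is bounded, because $w_1/w_2$ lies between two positive constants. With $r=\nu_2/\nu_1>1$, evaluating (10) at $\nu_2s$ gives $D(rs)-rD(s)=O(1)$.

By telescoping, as in Hyers (1941), the limit $U(s)=\lim_{j\to\infty}r^{-j}D(r^js)$ exists for every $s>0$, and
$$|D(s)-U(s)|\le\frac1{r-1}\,\sup_{s'\ge s}|D(rs')-rD(s')|=O(1).\tag{11}$$
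The function $U$ is non-decreasing and unbounded, and $U(rs)=rU(s)$. Hence $U(s)\asymp s$. Putting $U_1(s)=\nu_1U(s/\nu_1)$, we obtain
$$T(s)\asymp s^{-1/2}e^{-U(s)},\qquad B_1T(s)\asymp s^{-1}e^{-U_1(s)}.\tag{12}$$

**Step 3: $U$ is Lipschitz and equals $U_1$.** For $\delta>0$, monotonicity gives
$$T\big((1+\delta)s\big)\int_0^{\sqrt\delta}w_1(x)\,dx\le B_1T(s)\le T(s)\int_0^\infty w_1(x)\,dx.$$
Apply this at $r^js$, take logarithms, divide by $r^j$ and let $j\to\infty$. By (12),
$$U(s)\le U_1(s)\le U\big((1+\delta)s\big).$$
So $U_1=U$ at every continuity point of $U$, and in particular almost everywhere.

Put $H(s,h)=U_1(s+h)-U_1(s)$. Substituting $x=y/\sqrt s$ in $B_1T$ and using (12), we get
$$\int_0^\infty e^{-H(s,y^2)}\,(1+y^2/s)^{-2}\,dy\asymp1.\tag{13}$$

For $s\ge M$ this integral is at least $\frac14\sqrt M\,e^{-H(s,M)}$. Thus for a sufficiently large fixed $M$ we have $H(s,M)\ge1$ for all large $s$. It follows that $H(s,h)\ge h/M-1$ for all $h\ge0$ and all large $s$.

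The integral in (13) is then at most
$$\sqrt\delta+e^{-H(s,\delta)}\int_{\sqrt\delta}^\infty e^{1-(y^2-\delta)/M}\,dy.$$
Thus for a sufficiently small fixed $\delta$, the quantity $H(s,\delta)$ is bounded for large $s$. It follows that $H(s,h)\le C(h+1)$ for all $h\ge0$ and all large $s$.

Since $H(s,h)=r^{-j}H(r^js,r^jh)$, letting $j\to\infty$ yields
$$h/M\le H(s,h)\le Ch\qquad\text{for all }s>0,\ h\ge0.\tag{14}$$
So $U_1$ is Lipschitz, hence so is $U$, and $U=U_1$ everywhere.

**Step 4: $U$ is linear.** By (12) and (14), for large $s$ the ratio $T(s+y^2)/T(s)$ is at most a constant times $e^{-y^2/M}$, and is bounded away from zero for $0\le y\le1$. The weights $w_i$ are bounded and continuous, with $w_i(0)=1$. Hence, for $i=1,2$,
$$\frac{\sqrt s\,B_iT(s)}{T(s)}=I(s)+o(1),\qquad I(s)=\int_0^\infty\frac{T(s+y^2)}{T(s)}\,dy\asymp1.$$
In particular $B_1T/B_2T\to1$. Now (10) and (11) improve to $D=U+o(1)$, and therefore also $D_1=U+o(1)$. By (8) and (9),
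$$T(s)\sim\frac{e^{-U(s)}}{2\sqrt{\pi U(s)}},\qquad I(s)=\frac12\sqrt{\frac{\pi s}{U(s)}}+o(1).\tag{15}$$

Let $U$ be differentiable at $s_0$, and take $s=r^js_0$. As $j\to\infty$,
$$U(s+y^2)-U(s)=r^j\big(U(s_0+r^{-j}y^2)-U(s_0)\big)\longrightarrow U'(s_0)\,y^2.$$
The first part of (15) and dominated convergence give $I(r^js_0)\to\frac12\sqrt{\pi/U'(s_0)}$. Comparing with the second part, we find $U'(s_0)=U(s_0)/s_0$. This holds almost everywhere and $U$ is Lipschitz, so $U(s)=\ell s$ for some $\ell>0$.

**Step 5: $D$ is linear.** Take $\ell'>\ell$. There is $s_1$ such that $D(s)\le\ell's$ for $s\ge s_1$. The value $B_1T(s)$ involves $T$ only on $[s,\infty)$. So for $s\ge s_1/\nu_1$, equation (8) gives
$$(B_1T_0)\big(\nu_1D(s)\big)=B_1T(\nu_1s)\ge(B_1T_0)(\nu_1\ell's).$$
As $B_1T_0$ is strictly decreasing, $D(s)\le\ell's$ for $s\ge s_1/\nu_1$. By iteration this holds for all $s>0$. The same argument gives $D(s)\ge\ell's$ when $0<\ell'<\ell$. Thus $T(s)=T_0(\ell s)$, and the symmetric variable $Y$ is normal. ∎

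### 4.4. Proof of Theorem 1

Put $u_0=\Sigma^{1/2}e_1/\sigma_1$ and $L=\Sigma^{1/2}K$. The orthogonal projection of the unit vector $u_0$ onto $L$ equals $(\cos\theta)z_0$ for a unit vector $z_0\in L$. Write
$$z_0=(\cos\theta)u_0-(\sin\theta)v_0,$$
where $v_0\perp u_0$ is a unit vector. For a given $O$, put
$$u=O^{\mathrm T}u_0,\qquad v=O^{\mathrm T}v_0,\qquad Y=u^{\mathrm T}W,\qquad V=v^{\mathrm T}W.$$
Then $R_1=\mu_1+\sigma_1Y$, and both $V-cY$ and $cY-V$ are returns of non-zero positions in $K$.

Let $y_\alpha$ be the $\alpha$-quantile of $Y$, and let $\mathcal A=\{Y(V-cY)>0\}$. Given $Y=y\ne0$, the event $\mathcal A$ says that a specified one of these two positions has a negative return. Replacing $O$ by $-O$ changes the sign of $Y$ and leaves $\mathcal A$ unchanged. Therefore, for almost every $\alpha\in(0,1/2)$,
$$\beta_*(\alpha,O)\le\mathbb P(\mathcal A\mid Y=y_\alpha),\qquad\beta_*(\alpha,-O)\le\mathbb P(\mathcal A\mid Y=y_{1-\alpha}).\tag{16}$$
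Integrating in $\alpha$ gives $m(O)+m(-O)\le\mathbb P(\mathcal A)$.

We now use the classical angle computation that underlies the arcsine formula for Kendall's tau (see Hult and Lindskog, 2002) and random hyperplane rounding (Goemans and Williamson, 1995). For fixed $w\ne0$ and Haar-distributed $O$, the direction of $(u^{\mathrm T}w,v^{\mathrm T}w)$ is uniform on the circle. The event $\mathcal A$ corresponds to two opposite wedges, each of opening $\theta$. By Fubini's theorem,
$$2\int m(O)\,dO\le\int\mathbb P(\mathcal A)\,dO=\frac\theta\pi.\tag{17}$$
Together with (5), this is (4). Equality holds exactly when both inequalities in (16) are equalities for almost every $(\alpha,O)$.

*Part 1.* Let $W$ be spherical, with a radial version of its density. The return of any non-zero position in $K$ is a positive multiple of $V'-c'Y$, where $|c'|\le c$ and $(Y,V')$ has the same density as $(Y,V)$. For $y<0$,
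$$\mathbb P(V'<c'y\mid Y=y)\ge\mathbb P(V<cy\mid Y=y)=\mathbb P(\mathcal A\mid Y=y).$$
Hence $\beta_*(\alpha,O)=\mathbb P(\mathcal A\mid Y=y_\alpha)$, and $m(O)=\mathbb P(\mathcal A,\,Y<0)=\theta/(2\pi)$.

*Part 2.* Suppose that $n\ge4$ and that equality holds in (4). Since $\dim L\ge2$, there is a unit vector $e_0\in L$ orthogonal to $z_0$. It is then orthogonal to $u_0$ and $v_0$ as well. Put $e=O^{\mathrm T}e_0$ and $N=e^{\mathrm T}W$.

For every $\varepsilon$, the variable $V+\varepsilon N-cY$ is the return of a non-zero position in $K$. So (16) also holds with $\mathcal A$ replaced by
$$\mathcal A_\varepsilon=\{Y(V+\varepsilon N-cY)>0\}.$$
Since (16) holds with equality for $\mathcal A$, for almost every $O$ we have $\mathbb P(\mathcal A_\varepsilon\mid Y)\ge\mathbb P(\mathcal A\mid Y)$ almost surely. Multiplying by $\chi(Y)$ and taking expectations gives
$$J_\chi(u,v+\varepsilon e)\ge J_\chi(u,v).$$
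By continuity this holds for all orthonormal triples. Lemma 2, with $\gamma=1$, shows that $W$ is spherical. ∎

### 4.5. Proof of Theorem 2

*Part 1.* By Lemma 1, compatibility gives $\beta_*(\alpha,O)\ge\Phi(-ca)$ for almost every $(\alpha,O)$. By (2) and (17), this inequality and both inequalities in (16) are equalities almost everywhere. So for almost every $O$,
$$\mathbb P(\mathcal A\mid Y=y_\alpha)=\Phi\big(-c\,|\Phi^{-1}(\alpha)|\big)\qquad\text{for almost every }\alpha\in(0,1).\tag{18}$$
Consequently
$$J_\chi(u,v)=\int_0^1\chi(y_\alpha)\,\Phi\big(-c\,|\Phi^{-1}(\alpha)|\big)\,d\alpha$$
for almost every orthonormal pair. The right side does not depend on $v$. By continuity, $J_\chi(u,v)=J_\chi(u,v')$ for every unit $u$ and all unit $v,v'\perp u$. Lemma 2, with $\gamma(\varepsilon)=\sqrt{1-\varepsilon^2}$, shows that $W$ is spherical.

The law of $R$ now does not depend on $O$, and $\beta_*=\Phi(-ca)$ for almost every $\alpha$. By Lemma 1, the problem is ill-posed almost everywhere on $\{\Delta<0\}$.

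*Part 2.* By part 1, $W$ is spherical, so the law of $(Y,V)$ is the same in both markets. Integrating (18) over $\{\alpha:y_\alpha>t\}$ gives (6) for two different values of $c$. By Lemma 3, $Y$ is normal, and it has variance $1$. Every unit projection of $W$ has this law, so $W$ is standard normal. ∎

### 4.6. Additional remarks

**Equal levels.** If $\sigma_1>\sqrt2\,\sigma_M$, then $\theta<\pi/4$, and (17) gives
$$\int m(O)\,dO<\frac18=\int_0^{1/2}\alpha\,d\alpha.$$
So $\beta_*(\alpha,O)<\alpha$ on a set of positive measure. By Lemma 1, the problem with $\beta=\alpha$ is ill-posed there, as claimed in Section 3.

**Verification of Example 3.** For $n=3$ the space $K$ is a line, so equality holds in (16) whenever $\mathbb P(\mathcal A\mid Y=y)\le1/2$ for all $y\ne0$. Since $p$ is even, it suffices to show that
$$\int_{u^{\mathrm T}w=y}\operatorname{sgn}(cy-v^{\mathrm T}w)\,p(w)\,dw\ge0\qquad\text{for }y>0.$$
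The term $\varphi_3$ contributes $\Phi'(y)(2\Phi(cy)-1)>0$. This is at least a positive multiple of $y$ on the bounded range where the plane can meet the support of $h$. The contribution of $\varphi_3h$ is Lipschitz in $y$, uniformly in $(u,v)$, and vanishes at $y=0$ because $h$ is even. So the inequality holds for all $(u,v)$ once $\varepsilon$ is small.

**Small stress levels.** For spherical shocks the bound also holds in every strip $(0,\alpha_0)\times(0,1/2)$ with $\alpha_0<1/2$. If $\mathbb P(Y>t)=\alpha_0$, then
$$\int_0^{\alpha_0}\beta_*\,d\alpha=\mathbb P(Y>t,\ V>cY).$$
Given $Y>t$, the polar angle of $(Y,V)$ has an even density on $(-\pi/2,\pi/2)$ that is non-increasing on $(0,\pi/2)$. The condition $V>cY$ selects the interval $(\pi/2-\theta,\pi/2)$, so the integral is at most $\alpha_0\theta/\pi$. The ill-posed share of the strip is therefore at least $(2/\pi)\arcsin\rho$.

**The other stress event.** Neither theorem carries over to the event $R_1\le-\operatorname{VaR}_\alpha(R_1)$ with the normal law as benchmark. Lemma 1 holds for that event with the same proof. For spherical shocks, the argument for part 1 of Theorem 1 gives the threshold $\mathbb P(Y>t,V>cY)/\alpha$, where $\mathbb P(Y>t)=\alpha$. In the normal case this is $\Psi_c(\alpha)/\alpha$.

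Now let $W=\tau Z$, where $Z$ is standard normal and $\tau>0$ is non-constant and independent of $Z$, with $\mathbb E\tau^2=1$. Since $\Psi_c$ is strictly convex, Jensen's inequality gives
$$\mathbb P(Y>t,\ V>cY)=\mathbb E\,\Psi_c\big(\Phi(-t/\tau)\big)>\Psi_c(\alpha).$$
For that stress event, every such mixture strictly raises the solvability threshold at every $\alpha\in(0,1/2)$. For $\operatorname{CoVaR}^=$, Theorem 1 shows that no shock can do this for all square roots.

## 5. Future research

Theorem 2 uses all levels in $(0,1/2)^2$, and makes no claim when compatibility is required only at small levels. It also does not describe which spherical laws are compatible with a single market.

Theorem 1 leaves two further questions. Which shocks give equality when $n=3$? For $n\ge4$, does the excess in (4) control the distance of the shock from the spherical laws?

## References

- Adrian, T., Brunnermeier, M. K., 2016. CoVaR. *American Economic Review* 106, 1705–1741.
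- Alexander, G. J., Baptista, A. M., 2002. Economic implications of using a mean-VaR model for portfolio selection: a comparison with mean-variance analysis. *Journal of Economic Dynamics and Control* 26, 1159–1193.
- Capponi, A., Rubtsov, A., 2022. Systemic risk-driven portfolio selection. *Operations Research* 70, doi:10.1287/opre.2021.2234.
- Craig, J. W., 1991. A new, simple and exact result for calculating the probability of error for two-dimensional signal constellations. *Proceedings of IEEE MILCOM '91*, 571–575.
- Eaton, M. L., 1986. A characterization of spherical distributions. *Journal of Multivariate Analysis* 20, 272–276.
- Goemans, M. X., Williamson, D. P., 1995. Improved approximation algorithms for maximum cut and satisfiability problems using semidefinite programming. *Journal of the ACM* 42, 1115–1145.
- Herdegen, M., Khan, N., 2022. Mean-$\rho$ portfolio selection and $\rho$-arbitrage for coherent risk measures. *Mathematical Finance* 32; arXiv:2009.05498.
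- Hult, H., Lindskog, F., 2002. Multivariate extremes, aggregation and dependence in elliptical distributions. *Advances in Applied Probability* 34, 587–608.
- Hyers, D. H., 1941. On the stability of the linear functional equation. *Proceedings of the National Academy of Sciences* 27, 222–224.
- Jaworski, P., Zalewska, A., 2024. Portfolio selection based on modified CoVaR in Gaussian framework. *Mathematics* 12.
- Kim, Y. S., 2023. Portfolio optimization with relative tail risk. arXiv:2303.12209.
- Mainik, G., Schaanning, E., 2014. On dependence consistency of CoVaR and some other systemic risk measures. *Statistics & Risk Modeling* 31, 49–77.
- Markowitz, H., 1952. Portfolio selection. *The Journal of Finance* 7, 77–91.
- Zalewska, A. P., 2017. CoVaR-based portfolio selection. arXiv:1703.01465.
- Zalewska, A., 2018. On peculiarities of CoVaR-based portfolio selection. *Applicationes Mathematicae* 45, 181–197.
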